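# On the Lower-Order Terms in Bandit Fixed-Confidence Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** At confidence $\delta=e^{-\ell}$, asymptotically optimal identification algorithms use $T^\star(\theta)\ell$ samples plus a remainder. The piece-elimination theorem of Tirinzoni and Degenne bounds this remainder by a term of order at least $\sqrt{\ell\log\ell}$. We determine the optimal remainder in Gaussian linear bandits, for a class of queries that includes best-arm identification, Top-$m$ and thresholding. (1) On every instance, the optimal sample complexity is $T^\star(\ell+\kappa\sqrt\ell)+o(\sqrt\ell)$, where $\kappa$ is a Gaussian width. (2) On an open set of instances of full measure, $T^\star(\ell+\frac\gamma2\log\ell)+O(1)$ samples suffice, where $\gamma\in[1,d]$ is an average dimension, and this is optimal up to the $O(1)$ almost everywhere. (3) On the same set, the remainder in the elimination time of every piece drops to $O(\log\ell)$. One algorithm achieves all three. For unstructured best-arm identification, it uses at most $T^\star(\ell+\frac12\log\ell)+O(1)$ expected samples on every instance.

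## 1 Introduction

In fixed-confidence identification, a learner samples the arms of a bandit until it can answer a query about their means with error probability at most $\delta$. Write $\ell=\log(1/\delta)$. Garivier and Kaufmann [1] showed that instance $\theta$ requires $T^\star(\theta)\ell-O(1)$ expected samples. The leading term is attained by many algorithms, including in linear bandits [1–4].

Much less is known about the next terms. Tirinzoni and Degenne [5] bound the stopping time of a broad class of sampling rules, as well as the times at which wrong alternatives are eliminated. Their remainder is at least of order $\sqrt{\ell\log\ell}$, and they ask for better stopping-time guarantees with elimination. For finitely many hypotheses, Lin et al. [6] use elimination to reduce the coefficient of $\sqrt{\ell\log\ell}$. The analysis of Track-and-Stop in [7] has a remainder of order $\ell^{3/4}$ up to logarithms. The recent gap-entropy bounds [8, 9] address moderate confidence up to constant factors, and so do not describe the remainder.

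Sharper expansions exist in two neighbouring settings. The first is sequential design with *finitely many* hypotheses. There, Keener [10] identified a Gaussian correction of order $\sqrt\ell$, and Lalley and Lorden [11] obtained a bounded remainder under a drift condition. Peng and Cheng [12] give the Gaussian correction when the optimal allocation is unique, and show that other orders can occur otherwise. The second setting is testing a scalar parameter with *no choice of arm*, where the correction $\frac12\log\ell$ goes back to Pollak and Siegmund [13, 14].

We treat a continuum of instances with adaptive sampling, where optimal allocations may be sparse and non-unique. We find the exact coefficient of $\sqrt\ell$ on every instance, and the exact coefficient of $\log\ell$ on almost every instance. To our knowledge, the latter was not known even for unstructured best-arm identification (BAI) with three arms.

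### 1.1 Identification in Gaussian linear bandits

The arms have known features $\phi_1,\dots,\phi_K$ that span $\mathbb R^d$. Pulling arm $k_t$ returns $\phi_{k_t}^\top\theta+\zeta_t$, where the $\zeta_t$ are independent $\mathcal N(0,1)$. Each $\theta\in\mathcal M$ has a correct answer $i^\star(\theta)$ in a finite set with at least two elements. An algorithm stops at time $\tau$ and returns $\hat\imath$. It is *$\delta$-correct* if, for every $\theta\in\mathcal M$, $\tau<\infty$ almost surely and $\mathbb P_\theta(\hat\imath\ne i^\star(\theta))\le\delta$.

**Assumption 1.1.** The set $\mathcal M$ is dense in $\mathbb R^d$. The instances with answer $i$ form a nonempty open polyhedron
$$\Theta_i=\{\theta: g_p(\theta)>0\text{ for all }p\in\mathcal P(i)\},$$
where $g_p$ is affine with gradient $a_p\neq0$. For all $i$ and $k$, the vectors $(a_p)_{p\in\mathcal P(i)}$ and $\phi_k$ together span $\mathbb R^d$.

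Following [5], we call the half-spaces $\Lambda_p=\{g_p\le0\}$ *pieces*.

**Example: BAI, Top-$m$ and thresholding.** These are the three queries studied in [5], and all satisfy the assumption. In BAI and Top-$m$ with distinct features, the $a_p$ span all differences $\phi_j-\phi_k$. In thresholding with nonzero features, $a_p=\pm\phi_p$.

We write $|\cdot|$ for the sum of absolute values and $\|\cdot\|$ for the Euclidean norm. For $n\in\mathbb R_+^K$, let $V_n=\sum_kn^k\phi_k\phi_k^\top$. Let $N_t$ be the vector of pull counts, $V_t=V_{N_t}$ and $S_t=\sum_{s\le t}\zeta_s\phi_{k_s}$. When $V_t$ is invertible, the least-squares estimate is $\hat\theta_t=\theta+V_t^{-1}S_t$. The log-likelihood ratios satisfy
$$L_t(\theta,\lambda)=\tfrac12\|\theta-\lambda\|_{V_t}^2+(\theta-\lambda)^\top S_t,\qquad L_t(\theta',\lambda)=\tfrac12\|\hat\theta_t-\lambda\|_{V_t}^2-\tfrac12\|\hat\theta_t-\theta'\|_{V_t}^2. \tag{1}$$

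For $p\in\mathcal P(i^\star(\theta))$, set $H_p(n,\theta)=\inf_{\lambda\in\Lambda_p}\frac12\|\theta-\lambda\|_{V_n}^2$. As a function of $n$, it is concave, nondecreasing, homogeneous and upper semicontinuous. It depends on $\theta$ only through a factor $g_p(\theta)^2$. If $V_n$ is invertible, the minimizer $\lambda_p(n,\theta)$ is unique, and
$$H_p(n,\theta)=\frac{g_p(\theta)^2}{2\|a_p\|^2_{V_n^{-1}}},\qquad V_n\big(\theta-\lambda_p(n,\theta)\big)=\frac{2H_p(n,\theta)}{g_p(\theta)}\,a_p. \tag{2}$$
The characteristic time is
$$T^\star(\theta)=1/H^\star(\theta)=\min\{|n|:\ n\ge0,\ H_p(n,\theta)\ge1\text{ for all }p\in\mathcal P(i^\star(\theta))\}.$$
The minimizers form a compact convex set $\mathrm{Opt}(\theta)$, and $V_n$ is invertible on it (Appendix A). Let $n^\star(\theta)$ be its element of least Euclidean norm, and let $\omega^\star=n^\star/T^\star$.

### 1.2 The piece-elimination bound

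Consider a sampling rule with information regret $R(\theta,t)\ge0$ and a threshold $\beta_{t,\delta}$. Theorem 2.6 of [5] gives $\mathbb E[\tau]\le\bar t+2$, where $\bar t$ is the first integer with
$$t\ge T^\star(\theta)\Big(\big(\sqrt{\beta_{t,\delta}}+\sqrt{\beta_{t,1/t^2}}\big)^2+R(\theta,t)\Big).$$
The thresholds used there satisfy $\beta_{t,\delta}\ge\log(1/\delta)$. Hence $\bar t\ge T^\star\ell+\Omega(\sqrt{\ell\log\ell})$, even when $R=0$. For the same reason, that theorem's bound on the elimination time of piece $p$ is at least $\ell/H_p(\omega^\star,\theta)+\Omega(\sqrt{\ell\log\ell})$. We improve both bounds.

## 2 Optimal stopping and elimination times

### 2.1 Two instance-dependent constants

Fix $\theta\in\mathcal M$. For $p\in\mathcal P(i^\star(\theta))$, define
$$\Pi_p(\theta)=\lambda_p(n^\star(\theta),\theta),\qquad D_p^k=\tfrac12\big(\phi_k^\top(\theta-\Pi_p(\theta))\big)^2.$$
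Thus $\Pi_p(\theta)$ is the closest alternative in piece $p$, and $D_p\in\mathbb R^K$ is the gradient of $H_p(\cdot,\theta)$ at $n^\star$. The *binding* pieces are $A=\{p:H_p(n^\star,\theta)=1\}$. With $\Delta_A$ the simplex on $A$, the dual solutions are
$$Q=\Big\{q\in\Delta_A:\ \sum_pq_pD_p^k\le H^\star\text{ for all }k\Big\}.$$
This set is nonempty, and linear programming duality (Lemma A.1) gives
$$\sigma(z):=\max_{q\in Q}\sum_{p\in A}q_pz_p=\min_{w\in\mathbb R_+^K}\Big\{H^\star|w|+\max_{p\in A}\,(z_p-D_p^\top w)\Big\}. \tag{3}$$
The first constant is
$$\kappa(\theta)=\mathbb E\max_{q\in Q}u_q^\top\xi,\qquad u_q=\sum_{p\in A}q_p(\theta-\Pi_p(\theta)),\qquad\xi\sim\mathcal N(0,V_{n^\star}).$$
It is nonnegative. It is the analogue of the Gaussian correction in [10] and [12, Proposition 1].

For the second constant, suppose $n^\star$ is differentiable at $\theta$. Let $m_p(\theta)$ be $d$ minus the rank of the Jacobian of $\Pi_p$ at $\theta$, and set
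$$\gamma(\theta)=\max_{q\in Q}\sum_{p\in A}q_p\,m_p(\theta).$$
Since $\Pi_p$ maps into a hyperplane, $1\le\gamma\le d$. Let $w(\theta)$ be the minimizer of least Euclidean norm in (3) for $z_p=m_p/2$.

**Definition 2.1.** An instance is *regular* if, on a neighbourhood of it, $n^\star$ and $w$ are $C^2$ and the support of $n^\star$, the set $A$ and all the $m_p$ are constant.

**Lemma 2.2.** The set $\mathcal R$ of regular instances is open, and its complement has Lebesgue measure zero.

### 2.2 Matching upper and lower bounds

Let $\tau_p$ be the time at which piece $p$ is eliminated, or $\tau$ if that comes first. All asymptotics are for fixed $\theta$ and $\delta\to0$.

**Theorem 2.3 (Upper bounds).** The algorithm of Section 3 is $\delta$-correct and has the following guarantees.

(a) For every $\theta\in\mathcal M$,
$$\mathbb E_\theta[\tau]\le T^\star(\theta)\big(\ell+\kappa(\theta)\sqrt\ell\big)+o(\sqrt\ell).$$

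(b) For every $\theta\in\mathcal R$ and $p\in\mathcal P(i^\star(\theta))$,
$$\mathbb E_\theta[\tau]\le T^\star(\theta)\Big(\ell+\frac{\gamma(\theta)}2\log\ell\Big)+O(1),$$
$$\mathbb E_\theta[\tau_p]\le\frac{\ell+\frac12m_p(\theta)\log\ell}{H_p(\omega^\star(\theta),\theta)}+|w(\theta)|\log\ell+O(1).$$

**Theorem 2.4 (Lower bounds).** Consider any family of $\delta$-correct algorithms.

(a) For every $\theta\in\mathcal M$,
$$\mathbb E_\theta[\tau]\ge T^\star(\theta)\big(\ell+\kappa(\theta)\sqrt\ell\big)-o(\sqrt\ell).$$

(b) For every compact $\mathcal K\subset\mathcal R$ there are $C,\delta_0>0$, independent of the algorithms, such that for all $\delta\le\delta_0$ and $x\ge0$,
$$\mathrm{Leb}\Big\{\theta\in\mathcal K:\ \mathbb E_\theta[\tau]\le T^\star(\theta)\Big(\ell+\frac{\gamma(\theta)}2\log\ell-x\Big)\Big\}\le Ce^{-x}.$$

By Fatou's lemma, part (b) implies that for almost every $\theta$,
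$$\limsup_{\delta\to0}\Big(\mathbb E_\theta[\tau]-T^\star(\theta)\big(\ell+\tfrac12\gamma(\theta)\log\ell\big)\Big)>-\infty.$$
So no algorithm beats the stopping-time bound of Theorem 2.3(b) by a diverging amount on a set of positive measure. The proofs are in Appendices B and C.

The two terms have different origins. Sampling can compensate for some fluctuations of the evidence against the pieces, and $\kappa$ measures those that it cannot. The number $m_p$ is the dimension of the set of instances that share one closest alternative in piece $p$. The error probability at that alternative is shared among these instances, which costs $\frac12\log\ell$ per dimension, as in Rissanen's bound for universal coding [15].

### 2.3 Three examples

**Proposition 2.5.**

(i) In unstructured BAI ($\phi_k=e_k$), every instance with a unique best arm is regular, with $m_p=1$, $\gamma=1$ and $w=0$.

(ii) In BAI with features $e_1,e_2,-e_2\in\mathbb R^2$ and $\theta=e_1$, we have $T^\star=8$ and $\kappa=\sqrt{2/\pi}$.

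(iii) In thresholding at zero with $\phi_k=(\cos\frac{2\pi k}5,\sin\frac{2\pi k}5,1)$ for $k=1,\dots,5$, all instances near $e_3$ are regular, with $\gamma=2$.

By (i), the correction in the classical problem is $\frac12T^\star\log\ell$ for any number of arms. By (ii), a $\sqrt\ell$ term can be unavoidable. By (iii), the coefficient $\frac12$ is not universal, even after discarding a null set. The computations are in Appendix D.

## 3 Elimination with ratio tracking

We assume $\ell\ge3$. For larger $\delta$, run the algorithm with $\ell=3$.

### 3.1 Stopping rule

We use the selective elimination scheme of [5], with different tests. Cover $\mathcal R$ by the balls $B_1,B_2,\dots$ constructed in Appendix A. On each ball the $m_p$ are constant. Fix constants $\chi_j\ge j$.

Whenever $V_t$ is invertible and $\hat\theta_t\in\Theta_i$, compute $Z_{p,t}=H_p(N_t,\hat\theta_t)$ for each remaining $p\in\mathcal P(i)$. Eliminate $p$ if
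$$Z_{p,t}\ge\ell+\log2+\tfrac12\log\det(I+V_t)+\tfrac12\|\hat\theta_t\|^2. \tag{4}$$
Also eliminate $p$ if, for some $j$ with $\chi_j\le\ell$, both of the following hold:
$$\hat\theta_t\in B_j,\qquad t\le2T^\star(\hat\theta_t)\ell,\qquad|N_t/t-\omega^\star(\hat\theta_t)|\le t^{-1/2}, \tag{5}$$
$$Z_{p,t}\ge\ell+\tfrac12m_p(\hat\theta_t)\log\ell+\chi_j. \tag{6}$$
Stop and return $i$ once all pieces of $i$ are eliminated.

Test (4) is the usual mixture test [16]. The lower threshold (6) is available only when the realized allocation is close to the one that is optimal for $\hat\theta_t$.

**Lemma 3.1 (Error probability).** The constants $\chi_j$ can be chosen, independently of $\delta$ and $\theta$, so that under any sampling rule a wrong answer is returned with probability at most $\delta$.

### 3.2 Sampling rule

A few pulls will be labelled *extra*, and $\tilde N_t$ counts all the other pulls. A *tracking step* at time $t+1$ proceeds as follows. If $\lambda_{\min}(V_t)\le t^{3/4}$ or $\hat\theta_t\notin\mathcal M$, it is *forced* and pulls a least-pulled arm. Otherwise it pulls
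$$k_{t+1}\in\operatorname*{argmin}_{k:\ \omega^{\star k}(\hat\theta_t)>0}\ \tilde N_t^k\big/\omega^{\star k}(\hat\theta_t).$$
Forcing through the smallest eigenvalue is from [4]. A ratio form of the D-tracking rule of [1] also appears in [17].

Let $t_1=\lceil\ell^{1/4}\rceil$, $t_{\max}=\lceil\ell^2\rceil$, $\eta=(\log\ell)^{-6}$ and $\ell'=\ell+\sqrt\ell/\log\ell$.

1. Make $t_1$ tracking steps and set $\tilde\theta=\hat\theta_{t_1}$.
2. If the ball of radius $\eta$ around $\tilde\theta$ lies in $\mathcal R$, make $e^k=\lceil w^k(\tilde\theta)\log\ell\rceil$ extra pulls of each arm $k$, then resume tracking.
3. Otherwise, draw two batches. First pull each arm $\lfloor\ell(n^{\star k}(\tilde\theta)-\eta)_+\rfloor$ times, ending at time $t_2$. Then draw a smallest batch, ending at $t_3$, such that $H_p(N_{t_3},\hat\theta_{t_2})\ge\ell'$ for all $p\in\mathcal P(i^\star(\hat\theta_{t_2}))$.
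4. As soon as step 3 ends, an instruction is undefined, or time $t_{\max}$ is reached, switch to cycling through the arms.

This rule does not consult the stopping rule, so in the analysis we let it run forever.

### 3.3 Properties

Call an event *negligible* if its probability is $O(\ell^{-r})$ for every $r$. The next lemma removes the square-root remainder.

**Lemma 3.2 (Bounded tracking loss).** Let $\theta\in\mathcal R$, let $h$ be positive and $C^2$ near $\theta$, and set $\nu=\omega^\star/h$. Let $b\in[\ell/2,2\ell]$. There are an event $G$ with negligible complement, a stopping time $\rho$, and a random variable $\Gamma$ whose moments are all bounded uniformly in $\ell$, such that on $G$
$$\tilde N_\rho\ge b\,\nu(\hat\theta_\rho)\quad\text{coordinatewise},\qquad|\tilde N_\rho-b\,\nu(\hat\theta_\rho)|\le\Gamma.$$
Moreover, $\mathbb E\big[\mathbf 1_G|\tilde N_\rho|\big]\le b/h(\theta)+O(1)$.

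The target $b\nu(\hat\theta_t)$ fluctuates at scale $\sqrt\ell$, but the counts reach it with an overshoot of order one. To first order, the fluctuation of its total size is a martingale, so it vanishes in expectation.

The lemma also covers a simpler algorithm: track until $t_{\max}$ with no extra pulls, then cycle, and use only test (4). Taking $h=H^\star$ and $b=\ell+\frac d2\log\ell+O(1)$ gives $\mathbb E[\tau]\le T^\star(\ell+\frac d2\log\ell)+O(1)$ on $\mathcal R$.

## 4 Conclusion

We replaced the $\sqrt{\ell\log\ell}$ remainder of the piece-elimination theorem by the optimal one. This also addresses the question in [5] of whether elimination improves stopping times. Theorem 2.4 applies to all algorithms, while in the proof of Theorem 2.3 all pieces pass their tests at a common time. So, at the precision of these theorems, the best algorithm with elimination stopping is no faster than the best with simultaneous stopping.

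Our upper bounds concern one algorithm and half-space pieces, whereas [5] covers every low-regret sampling rule and general pieces. Our remainders are not explicit, and we do not claim that $\mathcal R$ or the $\chi_j$ can be computed efficiently. Explicit constants and non-Gaussian rewards remain open.

---

# Appendix

Throughout, $c,C>0$ are constants that do not depend on $\ell$ and may change from line to line. In asymptotic statements, $\ell$ is taken large enough.

## A Optimal allocations

Suppose the features of a set of arms $J$ do not span $\mathbb R^d$, and let $\theta\in\Theta_i$. By Assumption 1.1, some $a_p$ with $p\in\mathcal P(i)$ lies outside their span. Choose $v$ orthogonal to that span with $a_p^\top v=1$. Then
$$\lambda_J:=\theta-g_p(\theta)v\in\Lambda_p,\qquad\phi_k^\top\lambda_J=\phi_k^\top\theta\quad\text{for all }k\in J. \tag{7}$$
Taking $J$ to be the support of $n$ shows that $V_n$ is invertible for every $n\in\mathrm{Opt}(\theta)$. By (2), $H_p$ is therefore smooth near $(n^\star,\theta)$. Homogeneity and Taylor's formula give, for $w\ge0$ with $|w|/b$ small,
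$$H_p(bn^\star+w,\theta)\ge bH_p(n^\star,\theta)+D_p^\top w-C|w|^2/b. \tag{8}$$
The constant is locally uniform in $\theta$ on $\mathcal R$.

**Lemma A.1.** Fix $\theta\in\mathcal M$.

(a) $Q$ is nonempty, (3) holds, and (3) has a minimizer with $|w|\le C\|z\|$.

(b) For all $q\in Q$ and $n\in\mathrm{Opt}(\theta)$, $V_nu_q=\sum_p2q_pa_p/g_p(\theta)$. In particular, $V_nu_q$ does not depend on $n$.

(c) For every small enough $z$, there is $n\ge0$ with $H_p(n,\theta)\ge1+z_p$ for all $p$ and $|n|\le T^\star(1+\sigma(z))+C\|z\|^2$.

*Proof.* (a) The program defining $T^\star$ is convex and strictly feasible. It therefore has multipliers $(\mu_p)_{p\in A}\ge0$ with $\sum_p\mu_pD_p^k\le1$, and equality holds on the support of $n^\star$. Since $D_p^\top n^\star=1$ for $p\in A$, we get $\sum_p\mu_p=T^\star$, so $\mu/T^\star\in Q$.

The left side of (3) is the dual of minimizing $H^\star|w|+s$ subject to $w\ge0$ and $s+D_p^\top w\ge z_p$ for $p\in A$. This polyhedron contains no line, so the minimum is attained at a vertex. Each vertex is one of finitely many linear functions of $z$.

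(b) For $p\in A$ we have $1\le H_p(n,\theta)\le D_p^\top n$. Also $\sum_pq_pD_p^\top n\le H^\star|n|=1$. So both inequalities are equalities when $q_p>0$. For such $p$, $H_p(n,\theta)=1$ and $\lambda_p(n,\theta)=\Pi_p(\theta)$. Now apply (2).

(c) Take $w$ from (a), set $s=\max_{p\in A}(z_p-D_p^\top w)$, and let $n=(1+s+C'\|z\|^2)n^\star+w$. For $C'$ large, (8) gives the constraints with $p\in A$. The other constraints have slack. The bound on $|n|$ follows from (3). ∎

We use three facts from real algebraic geometry [18].

- Sets and maps defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic map on an open subset of $\mathbb R^d$ is $C^2$ outside a relatively closed semialgebraic set of dimension less than $d$.
- A semialgebraic function with $f(r)\to0$ as $r\downarrow0$ is $O(r^\alpha)$ for some $\alpha>0$.

*Proof of Lemma 2.2.* Openness is immediate from the definition. The map $n^\star$ is semialgebraic, so it is $C^2$ on an open semialgebraic set of full measure. On that set, the $m_p$, the map $w$, and the indicators of $A$ and of the support of $n^\star$ are semialgebraic. Apply the second fact to them. The integer-valued ones are locally constant wherever they are continuous. ∎

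**Lemma A.2.** For every $\theta\in\mathcal M$, there is $\alpha>0$ such that $\mathrm{dist}(n^\star(\theta'),\mathrm{Opt}(\theta))\le C\|\theta'-\theta\|^\alpha$ for $\theta'$ near $\theta$.

*Proof.* As $\theta'\to\theta$, all ratios $g_p(\theta')/g_p(\theta)$ tend to one. So an allocation that is feasible for either instance becomes feasible for the other after scaling by $1+o(1)$. It follows that $T^\star(\theta')\to T^\star(\theta)$, and that every limit point of $n^\star(\theta')$ lies in $\mathrm{Opt}(\theta)$. Apply the third fact to the supremum of the distance over $\|\theta'-\theta\|\le r$. ∎

**The balls $B_j$.** By the constant rank theorem, each regular instance in $\Theta_i$ is the centre of an open ball $B$ with two properties. The closed ball $2B$ of twice the radius lies in $\mathcal R\cap\Theta_i$. For each $p\in\mathcal P(i)$, it is covered by a chart
$$\Phi_p:(-1,1)^{d-m_p}\times(-1,1)^{m_p}\to\mathcal R\cap\Theta_i,\qquad\Pi_p(\Phi_p(x,y))=\psi_p(x), \tag{9}$$
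where $\Phi_p$ and $\psi_p$ are bi-Lipschitz. We take $(B_j)$ to be a countable subcover.

If $\psi$ is bi-Lipschitz on a subset of $\mathbb R^m$, the preimage of a ball of radius $r$ has measure at most $Cr^m$. Hence
$$\sup_v\int e^{-\sqrt\ell\,\|\psi(x)-v\|}\,dx\le C\ell^{-m/2}. \tag{10}$$

## B Proofs of the upper bounds

### B.1 Proof of Lemma 3.1

Call the true parameter $\lambda$. A wrong answer requires eliminating a piece that contains $\lambda$.

*Test (4).* The integral of $e^{L_t(\theta',\lambda)}$ against $\theta'\sim\mathcal N(0,I)$ is a nonnegative martingale that starts at one. By (1), it equals
$$\exp\Big(L_t(\hat\theta_t,\lambda)-\tfrac12\log\det(I+V_t)-\tfrac12\hat\theta_t^\top(I+V_t^{-1})^{-1}\hat\theta_t\Big).$$
If a piece containing $\lambda$ passes (4), this is at least $2/\delta$. By Ville's inequality, that has probability at most $\delta/2$.

*Test (5)–(6).* Fix $B=B_j\subset\Theta_i$ and $p\in\mathcal P(i)$ with $\lambda\in\Lambda_p$. The constants below depend on $B$, but not on $\lambda$, nor on $\chi_j$ once it is large. Consider the nonnegative martingale
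$$M_t=\int_{2B}\exp\Big(L_t(\theta',\lambda)-\sqrt\ell\,\|\Pi_p(\theta')-\lambda\|\Big)\,d\theta'.$$
By (9) and (10), $M_0\le C\ell^{-(d-m_p)/2}$.

Suppose that (5) and (6) hold at time $t$, with $\ell\ge\chi_j$. Since $\ell\le Z_{p,t}\le Ct$, we have $c\ell\le t\le C\ell$. The last condition in (5) then gives $c\ell I\preceq V_t\preceq C\ell I$. By (2), it also places $\hat\lambda=\lambda_p(N_t,\hat\theta_t)$ within $C\ell^{-1/2}$ of $\Pi_p(\hat\theta_t)$.

Take any $\theta'$ with $\|\theta'-\hat\theta_t\|\le\ell^{-1/2}$. Then $\theta'\in2B$ and $\|\Pi_p(\theta')-\hat\lambda\|\le C\ell^{-1/2}$. The point $\hat\lambda$ is the $V_t$-projection of $\hat\theta_t$ onto the convex set $\Lambda_p$, which contains $\lambda$. So (1) gives
$$L_t(\theta',\lambda)\ge Z_{p,t}+\tfrac12\|\hat\lambda-\lambda\|_{V_t}^2-C\ge Z_{p,t}+\sqrt\ell\,\|\Pi_p(\theta')-\lambda\|-C.$$
Integrating over these $\theta'$ gives $M_t\ge c\,\ell^{-(d-m_p)/2}e^{\ell+\chi_j}$. By Ville's inequality, this happens at some time with probability at most $C\delta e^{-\chi_j}$.

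Choose $\chi_j$ so that the sum of these bounds over $p$ is at most $2^{-j-1}\delta$, and sum over $j$. ∎

### B.2 Negligible events and the initial phase

Let $T_0\ge1$ be the least integer such that $\|S_t\|\le t^{2/3}$ for all $t\ge T_0$. Under any sampling rule, sub-Gaussian concentration gives $\mathbb P(T_0>t)\le Ce^{-ct^{1/3}}$.

For $t\ge C(\ell^2+T_0)$, step 4 ensures $V_t\succeq ctI$. Then $\hat\theta_t$ is close to $\theta$, so $Z_{p,t}\ge ct$ and every piece of $i^\star(\theta)$ passes (4). Therefore
$$\tau\le C(\ell^2+T_0).$$
Together with Lemma 3.1, this proves $\delta$-correctness. By Cauchy–Schwarz, negligible events contribute $o(1)$ to $\mathbb E[\tau]$ and $\mathbb E[\tau_p]$.

We have $\lambda_{\min}(V_s)\ge c\min_kN_s^k$. So a step before time $t$ that is forced by the eigenvalue condition pulls an arm with count at most $Ct^{3/4}$. There are thus at most $Ct^{3/4}$ such steps. In particular, the condition fails at some $s\in[t_1/2,t_1)$, which gives $\lambda_{\min}(V_{t_1})\ge(t_1/2)^{3/4}$.

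The event $G_0=\{\|S_{t_1}\|\le t_1^{2/3}\}$ has negligible complement, and on it
$$\|\tilde\theta-\theta\|\le C\ell^{-1/48}. \tag{11}$$
Since $\ell^{-1/48}\ll\eta\to0$, on $G_0$ the algorithm takes step 2 if $\theta\in\mathcal R$ and step 3 otherwise.

**Lemma B.1.** Let $\theta\in\mathcal R$, and let $J^\star$ be the support of $n^\star(\theta)$. There is $C_0\ge1$ such that the following hold on $G=\{C_0T_0\le t_1\}$.

- The vector $e$ of extra pulls satisfies $|e-w(\theta)\log\ell|\le C$.
- For $C_0T_0\le t\le t_{\max}$, we have $V_t\succeq ctI$ and $\|\hat\theta_t-\theta\|\le Ct^{-1/3}$.
- Every tracking step taken from such a time $t$ is unforced and pulls an arm of $J^\star$.

*Proof.* The first claim follows from (11), because $G\subset G_0$ and $w$ is Lipschitz near $\theta$.

Take a small ball $U\subset\mathcal R$ around $\theta$ on which $\omega^\star$ has support $J^\star$ and its nonzero entries are at least $c$. If $s\ge T_0$ and $\lambda_{\min}(V_s)>s^{3/4}$, then $\|\hat\theta_s-\theta\|\le s^{-1/12}$. Extra pulls occur only after $t_1$, and there are $O(\log\ell)$ of them. Hence all but $T_0+Ct^{3/4}$ of the first $t$ steps are unforced tracking steps with estimate in $U$.

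For $t\ge C_0T_0$ there are at least $t/2$ such steps, and one arm receives at least $t/(2K)$ of them. At the last of these, that arm minimizes the tracking ratio. So $\tilde N_t^k\ge ct$ for every $k\in J^\star$. These arms span $\mathbb R^d$, which proves the second claim. The third follows by enlarging $C_0$. ∎

We also use the following identity. For $s\ge s'$ with $V_{s'}$ invertible,
$$V_s(\hat\theta_s-\hat\theta_{s'})=(S_s-S_{s'})-(V_s-V_{s'})(\hat\theta_{s'}-\theta). \tag{12}$$

### B.3 Proof of Lemma 3.2

Take $G$ and $U$ from Lemma B.1. Shrink $U$ so that $\nu$ has bounded first and second derivatives on it, and $\nu^k\ge c$ for $k\in J^\star$. For $a\in[b/2,b]$, define the stopping time
$$\rho_a=\min\{t\ge2t_1:\ \hat\theta_t\in U,\ \tilde N_t\ge a\,\nu(\hat\theta_t)\}\wedge t_{\max},$$
and let $\rho=\rho_b$. All pathwise statements below are on $G$.

The extra pulls end before $2t_1$, and replacing $\omega^\star$ by $\nu$ does not change which arm is tracked. Hence
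$$2t_1\le s<\rho_a\quad\Longrightarrow\quad\tilde N_s^{k_{s+1}}<a\,\nu^{k_{s+1}}(\hat\theta_s). \tag{13}$$
This gives $\rho_a\le C\ell<t_{\max}$. The defining inequality therefore holds at $\rho_a$, and so $\rho_a\ge c\ell$.

*Step 1: movement of the estimate near the end.* Let $\bar r=\lfloor b/2\rfloor$, and set $s_r=\rho_{b-r}$ for $0\le r\le\bar r$. For $r\ge1$ and a small constant $\varepsilon>0$, define
$$W_r=\sup_{u\ge0}\big(\|S_{s_r+u}-S_{s_r}\|-\varepsilon u\big),\qquad Y_r=b\max_{s_r\le s\le\rho}\|\hat\theta_s-\hat\theta_{s_r}\|.$$
Apply Ville's inequality to the exponential supermartingale of each signed coordinate of $S$, started at the stopping time $s_r$. This gives $\mathbb P(W_r>x)\le2d\,e^{-c\varepsilon x}$.

For large $\ell$ we have $\|\hat\theta_{s_r}-\theta\|\le\varepsilon$. Then (12) gives
$$Y_r\le C\big(W_r+\varepsilon(\rho-s_r)\big),$$
with $C$ independent of $\varepsilon$. For each arm pulled in $(s_r,\rho]$, apply (13) with $a=b$ at its last such pull, and compare with $\tilde N_{s_r}\ge(b-r)\nu(\hat\theta_{s_r})$. Summing over arms gives
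$$\rho-s_r\le C(r+Y_r).$$
For small $\varepsilon$, these two bounds combine to
$$Y_r\le C(W_r+\varepsilon r). \tag{14}$$

*Step 2: overshoot.* An arm outside $J^\star$ has $\tilde N_\rho^k\le CT_0$. Let $k\in J^\star$, and let $s+1\le\rho$ be the time of its last pull up to $\rho$.

If $s<s_{\bar r}$, then either $\tilde N_\rho^k\le2t_1$, or (13) gives $\tilde N_\rho^k\le1+(b-\bar r)\nu^k(\hat\theta_s)$. Both contradict $\tilde N_\rho^k\ge b\nu^k(\hat\theta_\rho)$, because the estimates after $t_1$ are uniformly close to $\theta$.

So $s_r\le s<s_{r-1}$ for some $r\ge1$. By (13),
$$\tilde N_\rho^k\le1+(b-r+1)\nu^k(\hat\theta_s)\le b\,\nu^k(\hat\theta_\rho)+1+CY_r-c(r-1).$$
Insert (14), and fix $\varepsilon$ small enough that the term $C\varepsilon r$ is at most $cr/2$. For a suitable $c'>0$,
$$|\tilde N_\rho-b\,\nu(\hat\theta_\rho)|\le\Gamma:=C\Big(T_0+\max_{1\le r\le\bar r}(W_r-c'r)_+\Big).$$
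A union bound over $r$ is a geometric series. The maximum therefore has an exponential tail uniformly in $\ell$, and all moments of $\Gamma$ are bounded.

*Step 3: expectation.* We have
$$bV_{\nu(\theta)}(\hat\theta_\rho-\theta)=S_\rho+(bV_{\nu(\theta)}-V_\rho)(\hat\theta_\rho-\theta).$$
By Step 2 and Lemma B.1,
$$\|bV_{\nu(\theta)}-V_\rho\|\le C\big(b\|\hat\theta_\rho-\theta\|+\Gamma+\log\ell\big),\qquad\|\hat\theta_\rho-\theta\|\le C\|S_\rho\|/\ell\le C\ell^{-1/3}.$$
Expand $|\nu|=1/h$ to second order at $\theta$. With the deterministic vector $v=V_{\nu(\theta)}^{-1}\nabla(1/h)(\theta)$,
$$|\tilde N_\rho|\le\frac b{h(\hat\theta_\rho)}+\Gamma\le\frac b{h(\theta)}+v^\top S_\rho+C\Big(\frac{\|S_\rho\|^2}\ell+\Gamma+1\Big).$$
The stopping time $\rho$ is bounded, and $\mathbb E[\rho]\le C\ell$. So $\mathbb E[S_\rho]=0$ and $\mathbb E\|S_\rho\|^2\le C\ell$. Finally, $\mathbb E[\mathbf 1_Gv^\top S_\rho]=-\mathbb E[\mathbf 1_{G^c}v^\top S_\rho]=o(1)$ by Cauchy–Schwarz. ∎

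### B.4 Proof of Theorem 2.3(b)

Fix $j$ with $\theta\in B_j$. We apply Lemma 3.2 twice, each time with $h\ge H^\star$ and $b=\ell+O(\log\ell)$.

The event $G\cap\{\Gamma\le\ell^{1/4}\}$ has negligible complement. On it, $N_\rho=\tilde N_\rho+e$ is within $2\ell^{1/4}$ of $b\,\omega^\star(\hat\theta_\rho)/h(\hat\theta_\rho)$, and $\hat\theta_\rho=\theta+O(\ell^{-1/3})$. Hence (5) holds at time $\rho$.

*Elimination time.* Take $h(\theta')=H_p(\omega^\star(\theta'),\theta')$ and $b=\ell+\frac12m_p\log\ell+\chi_j$. Monotonicity of $H_p$ gives $Z_{p,\rho}\ge b$. So $\tau_p\le\rho=|\tilde N_\rho|+|e|$, and the bound follows from Lemmas 3.2 and B.1.

*Stopping time.* Take $h=H^\star$, so that $\nu=n^\star$. With $A$, $D_p$, $m_p$ and $w$ evaluated at $\theta$, set
$$b=\ell+\log\ell\cdot\max_{p\in A}\big(\tfrac12m_p-D_p^\top w\big)+C'.$$
We have $N_\rho\ge b\,n^\star(\hat\theta_\rho)+e$. For $p\in A$, apply (8) at $\hat\theta_\rho$. Since $D_p$ is Lipschitz near $\theta$,
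$$Z_{p,\rho}\ge b+D_p^\top w\log\ell-C\ge\ell+\tfrac12m_p\log\ell+\chi_j,$$
provided $C'$ is large enough. For $p\notin A$, we have $Z_{p,\rho}\ge(1+c)b$, so (6) holds as well. Thus $\tau\le\rho$, and by (3),
$$\mathbb E[\tau]\le T^\star b+|w|\log\ell+O(1)=T^\star\big(\ell+\tfrac12\gamma\log\ell\big)+O(1).\qquad∎$$

### B.5 Proof of Theorem 2.3(a)

For $\theta\in\mathcal R$, the claim follows from part (b), since $\kappa\ge0$. Let $\theta\notin\mathcal R$ and work on $G_0$, so that step 3 is taken. Sampling slightly too little and then covering the observed deficit is also the strategy of [12, Proposition 1]. Here the optimal allocation must be estimated and need not be unique.

*First batch.* By (11) and Lemma A.2, the projection $\bar n$ of $n^\star(\tilde\theta)$ onto $\mathrm{Opt}(\theta)$ satisfies $|\bar n-n^\star(\tilde\theta)|\le\eta/2$. Let $\eta'=\eta H^\star/2$. Since $\bar n^k\le T^\star$, the vector $y$ of first-batch counts satisfies
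$$y\le\ell(1-\eta')\bar n,\qquad|y-\ell\bar n|\le C\eta\ell.$$
By compactness of $\mathrm{Opt}(\theta)$, we get $V_{t_2}=\ell V_{\bar n}+O(\eta\ell)\succeq c\ell I$. Outside a negligible event, $\|S_{t_2}\|\le\sqrt\ell\log\ell$. Then $\theta'=\hat\theta_{t_2}$ is within $C\log\ell/\sqrt\ell$ of $\theta$.

*Size of the second batch.* Set
$$z_p=\frac{\ell'}\ell\,\frac{g_p(\theta)^2}{g_p(\theta')^2}-1=-\frac{2a_p^\top(\theta'-\theta)}{g_p(\theta)}+o(\ell^{-1/2}).$$
Let $n^\circ$ be given by Lemma A.1(c) for $z/\eta'$, and put $n=(1-\eta')\bar n+\eta'n^\circ$. Concavity gives $H_p(n,\theta)\ge1+z_p$, which means $H_p(\ell n,\theta')\ge\ell'$. Also $\ell n\ge y$. So $\lceil\ell n\rceil-y$ is an admissible second batch, and
$$t_3\le t_1+K+\ell T^\star(1+\sigma(z))+C\ell\|z\|^2/\eta'=T^\star\big(\ell+\ell\sigma(z)\big)+o(\sqrt\ell).$$
In particular, $t_3-t_2\le C\eta\ell$. By Lemma A.1(b),
$$\ell\sigma(z)=\max_{q\in Q}\big(-u_q^\top\ell V_{\bar n}(\theta'-\theta)\big)+o(\sqrt\ell)=\max_{q\in Q}(-u_q^\top S_{t_2})+o(\sqrt\ell).$$
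All these error terms have deterministic bounds.

Conditionally on the first $t_1$ rounds, $(S_{t_2}-S_{t_1})/\sqrt\ell$ is a centred Gaussian with covariance $V_{\bar n}+O(\eta)$. By Lemma A.1(b), $u_q^\top V_{\bar n}u_{q'}=u_q^\top V_{n^\star}u_{q'}$ for all $q,q'\in Q$. Also $\|S_{t_1}\|=o(\sqrt\ell)$ on $G_0$. The expected maximum is therefore $\kappa\sqrt\ell+o(\sqrt\ell)$, and removing negligible events does not change this.

*Stopping by $t_3$.* Conditionally on the first $t_2$ rounds, $S_{t_3}-S_{t_2}$ is a centred Gaussian with covariance $O(\eta\ell)$. Outside a negligible event, its norm is at most $\sqrt{\eta\ell}\log\ell$. Then (12) gives $\|\hat\theta_{t_3}-\theta'\|\le C/(\sqrt\ell\log^2\ell)$. For every piece of $i^\star(\theta)$,
$$Z_{p,t_3}\ge\ell'\Big(1-\frac C{\sqrt\ell\log^2\ell}\Big)\ge\ell+\frac{\sqrt\ell}{2\log\ell}.$$
The threshold in (4) is $\ell+O(\log\ell)$ at that time, so $\tau\le t_3$. ∎

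## C Proofs of the lower bounds

Fix a $\delta$-correct algorithm and $\theta\in\Theta_i$. Let $F=\{\tau<\infty,\ \hat\imath=i\}$.

**Lemma C.1.** For every $\lambda\notin\Theta_i$ and $\varepsilon\in(0,1)$,
$$\mathbb P_\lambda(F)\le\delta,\qquad\mathbb P_\theta\big(F,\ \tfrac12\|\theta-\lambda\|_{V_\tau}^2\le(1-\varepsilon)\ell\big)\le\delta^{\varepsilon^3/2}.$$

*Proof.* The point $\lambda$ lies in the closure of some open half-space $\{g_p<0\}$ with $p\in\mathcal P(i)$. It is therefore a limit of instances in $\mathcal M\setminus\Theta_i$. For each $t$, the probability $\mathbb P_\lambda(\tau\le t,\hat\imath=i)$ is continuous in $\lambda$. This gives the first bound.

Write $L_t=L_t(\theta,\lambda)$ and $I_t=\frac12\|\theta-\lambda\|_{V_t}^2$. Under $\lambda$, the process $\exp((1+\varepsilon)L_t-\varepsilon(1+\varepsilon)I_t)$ is a martingale with mean one. Let $E$ be the event in the second bound. By Hölder's inequality,
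$$\mathbb P_\theta(E)=\mathbb E_\lambda[\mathbf 1_Ee^{L_\tau}]\le\delta^{\varepsilon/(1+\varepsilon)}e^{\varepsilon(1-\varepsilon)\ell}=\delta^{\varepsilon^3/(1+\varepsilon)}.\qquad∎$$

### C.1 Proof of Theorem 2.4(a)

It suffices to consider a sequence $\delta\to0$ along which $\mathbb E[\tau]\le T^\star\ell+O(\sqrt\ell)$. Then $\mathbb E\|S_\tau\|^2\le C\ell$.

The first step parallels the finite case [12]. By (1),
$$L_\tau(\theta,\Pi_p(\theta))=D_p^\top N_\tau+(\theta-\Pi_p(\theta))^\top S_\tau.$$
Average this with weights $q\in Q$, and then optimize over $q$. Pathwise,
$$H^\star\tau\ge\min_{p\in A}L_\tau(\theta,\Pi_p(\theta))+\max_{q\in Q}(-u_q^\top S_\tau). \tag{15}$$
Lemma C.1 gives $\mathbb E_\theta\exp(\ell\mathbf 1_F-L_\tau(\theta,\Pi_p(\theta)))\le2$. By Jensen's inequality, the minimum in (15) has expectation at least $(1-\delta)\ell-\log(2|A|)$.

Next we locate the allocation. The vectors $N_\tau/\ell$ are tight. Let $n_\infty$ be any subsequential limit in distribution. Apply Lemma C.1 to a countable dense subset of each piece and to every rational $\varepsilon$. This shows that, almost surely, $H_p(n_\infty,\theta)\ge1$ for all $p$, so $|n_\infty|\ge T^\star$. Fatou's lemma gives $\mathbb E|n_\infty|\le T^\star$. Hence $n_\infty\in\mathrm{Opt}(\theta)$ almost surely.

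By Lemma A.1(b), for every $u$ in the span of the $u_q$,
$$u^\top V_\tau u/\ell\to u^\top V_{n^\star}u\quad\text{in probability}.$$
We use the martingale central limit theorem [19, Corollary 3.1]. It states that a martingale array is asymptotically $\mathcal N(0,s^2)$ if its conditional variance converges in probability to the constant $s^2$ and the conditional Lindeberg condition holds.

Apply it to $u^\top S_{t\wedge\tau}/\sqrt\ell$ for $t\le\ell^2$, noting that $\mathbb P(\tau>\ell^2)\to0$. The Lindeberg condition holds because the conditional fourth moments of the increments sum to at most $C\tau/\ell^2$.

By the Cramér–Wold device, $S_\tau/\sqrt\ell$ and $\xi$ have asymptotically the same law after projection onto that span. The second-moment bound gives uniform integrability. So the maximum in (15) has expectation $\kappa\sqrt\ell+o(\sqrt\ell)$. ∎

### C.2 Proof of Theorem 2.4(b)

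By compactness, it suffices to treat one ball $B=B_j\subset\Theta_i$. All constants below are uniform over $B$ and over algorithms. Take $\theta\in B$ satisfying the inequality in the theorem, so that $\mathbb E_\theta[\tau]\le C\ell$.

*Step 1: the data locate $\theta$.* Let $J=\{k:N_\tau^k\ge\varepsilon\ell\}$. Fix a set $J_0$ of arms that does not span $\mathbb R^d$. On $\{J=J_0\}$, the alternative (7) satisfies
$$\tfrac12\|\theta-\lambda_{J_0}\|^2_{V_\tau}\le C\varepsilon\ell\le\ell/2,$$
provided $\varepsilon=\varepsilon(B)$ is small. Let $F'=F\cap\{J\text{ spans }\mathbb R^d\}$. This event does not depend on $\theta$. Lemma C.1 gives
$$\mathbb P_\theta(F')\ge1-\delta-2^K\delta^{1/16}.$$
On $F'$ we have $V_\tau\succeq c\ell I$. Therefore
$$\mathbb E_\theta\big[\mathbf 1_{F'}\sqrt\ell\,\|\hat\theta_\tau-\theta\|\big]\le C\,\mathbb E_\theta\|S_\tau\|/\sqrt\ell\le C.$$

*Step 2: change of measure.* For every $\theta\in B$, define
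$$f_p=\log\Big(1+\mathbf 1_{F'}\,\delta^{-1}\ell^{m_p/2}e^{-\sqrt\ell\,\|\hat\theta_\tau-\theta\|}\Big),\qquad\Psi_p(\theta)=\mathbb E_{\Pi_p(\theta)}\big[\mathbf 1_{\{\tau<\infty\}}e^{f_p}\big].$$
For the instances under consideration, Step 1 gives $\mathbb E_\theta[f_p]\ge\ell+\frac12m_p\log\ell-C$. By (1), optional stopping and Jensen's inequality,
$$D_p^\top\mathbb E_\theta[N_\tau]=\mathbb E_\theta\big[L_\tau(\theta,\Pi_p(\theta))\big]\ge\mathbb E_\theta[f_p]-\log\Psi_p(\theta).$$
Average with a weight $q\in Q$ that attains $\gamma(\theta)$. This gives
$$H^\star(\theta)\,\mathbb E_\theta[\tau]\ge\ell+\tfrac12\gamma(\theta)\log\ell-C-\log\sum_{p\in\mathcal P(i)}\Psi_p(\theta). \tag{16}$$

*Step 3: integration along fibres.* In the chart (9), the law $\mathbb P_{\Pi_p(\theta)}$ depends only on the first coordinate. By Fubini's theorem, (10) and Lemma C.1,
$$\int_B\Psi_p\,d\theta\le C+\frac C\delta\int\mathbb E_{\psi_p(x')}\Big[\mathbf 1_{F'}\int\ell^{m_p/2}e^{-\sqrt\ell\,\|\hat\theta_\tau-\Phi_p(x',y)\|}\,dy\Big]dx'\le C.$$
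By (16), the set in the theorem meets $B$ inside $\{\sum_p\Psi_p\ge e^{x-C}\}$. Markov's inequality bounds the measure of this set by $Ce^{-x}$. ∎

## D Proof of Proposition 2.5

**(i)** Let arm 1 be best, and write $\Delta_k=\theta_1-\theta_k$. The constraints are $1/n^1+1/n^k\le\Delta_k^2/2$, and all of them bind at the optimum. Put $x=1/n^1$ and $y_k=2x/\Delta_k^2$. The cost $1/x+\sum_{k\ge2}(\Delta_k^2/2-x)^{-1}$ is strictly convex in $x$, and its minimizer solves
$$\sum_{k\ge2}\Big(\frac{y_k}{1-y_k}\Big)^2=1.$$
So the optimal allocation is unique, positive and smooth in $\theta$, and $y_k\le\frac12$. Differentiating this equation gives $d\log x=2\sum_j\alpha_j\,d\Delta_j/\Delta_j$, for positive weights $\alpha_j$ that sum to one.

The map $\Pi_k$ replaces coordinates $1$ and $k$ by $\mu=\theta_1-2x/\Delta_k$, and keeps the other $K-2$ coordinates. The derivative of $\mu$ in the direction $e_1+e_k$ is
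$$1-2\sum_{j\ne1,k}\alpha_j\sqrt{y_jy_k}\ge\alpha_k>0.$$
So the Jacobian has rank $K-1$ everywhere, and $m_k=1$. When all the $m_p$ are equal, $w=0$ attains the minimum in (3).

**(ii)** Both constraints read $1/n^1+1/(n^2+n^3)\le\frac12$. Thus $T^\star=8$, $V_{n^\star}=4I$ and $\theta-\Pi_p(\theta)=\frac12(1,\pm1)$. Every $D_p^k$ equals $\frac18$, so $Q$ is the whole simplex. With $\xi\sim\mathcal N(0,4I)$,
$$\kappa=\tfrac12\,\mathbb E\big[\xi_1+|\xi_2|\big]=\sqrt{2/\pi}.$$

**(iii)** At $\theta=e_3$, symmetry and convexity show that a uniform allocation is optimal. There, $D_p^k$ is proportional to $(1+2\cos\frac{2\pi(p-k)}5)^2$. This circulant matrix has eigenvalues proportional to $3,2,2,1,1$, so it is invertible.

Near $e_3$, the implicit function theorem gives a smooth positive $n(\theta)$ at which all five constraints bind. The solution $\mu$ of $\sum_p\mu_pD_p=\mathbf 1$ stays positive, so $n(\theta)$ is optimal. As in the proof of Lemma A.1(b), any optimal $n'$ satisfies $D_p^\top n'=1$ for all $p$. Hence the optimum is unique.

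Let $M=\theta\theta^\top-2V_{n(\theta)}^{-1}$. By (2),
$$\phi_p^\top M\phi_p=0\quad(p=1,\dots,5),\qquad\Pi_p(\theta)=M\phi_p/g_p(\theta).$$
The five matrices $\phi_k\phi_k^\top$ are linearly independent, because $(D_p^k)$ is invertible. Symmetric $3\times3$ matrices form a space of dimension six, so $M$ is a multiple of $\mathrm{diag}(1,1,-1)$. Thus $\Pi_p$ takes values in a fixed line. It is homogeneous of degree one and nonzero near $e_3$, so its rank is exactly one. It follows that $m_p=2$, $w=0$ and $\gamma=2$. ∎
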